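\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf A Self-Tuning Majorized ADMM that Nearly Matches the Best
Iteration Bound in a Convex Family of Proximal Terms}
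\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The iteration bound of the majorized alternating direction method of
multipliers (ADMM) depends on its majorization and proximal operators, and
the best operators depend on the unknown solution. We show that they can be
learned during a single run. Fix the penalty parameter, and let the inverse
Hessians of the two subproblems range over a compact convex family of
dimension $D$, with the first Hessian always dominating its penalty term. For
any $\delta\in(0,1]$, our method reaches accuracy $\eps$ in
$(1+\delta)N+O(\delta^{-1}[1+D\log(4/\delta)+\log(1/\vartheta)])$ ADMM steps.
Here $N$ is the best value of a standard $O(1/\eps)$ bound over the members
that majorize the smooth terms, and $\vartheta>0$ is the volume fraction of
these members. The method does not know which members they are.

For separable problems with $m$ blocks and solvable block subproblems, the
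same idea gives a method that needs at most
$\max\{5\gamma\Lambda/\eps,\,O(m^2)\}$ sweeps. Here $\Lambda$ is the weight of
infeasibility in the error, and $\gamma^2$ is the least sum of squared
semi-axes of a centered ellipsoid containing the partial sums of the initial
block errors. For every Gram matrix of these sums, any method that visits the
blocks in the same cyclic order needs $\gamma\Lambda/(2\eps)$ sweeps in the
worst case over all dimensions, even if it is randomized and is told the Gram
matrix. Our bounds count subproblem solves. The tuning step stores all
earlier cuts and integrates a log-concave density in dimension $D$.
\end{abstract}

\noindent{\bf Keywords.} Alternating direction method of multipliers,
Majorization, Proximal terms, Multi-block problems, Log-concave measures,
Iteration-complexity

\smallskip
\noindent{\bf AMS subject classifications.} 90C25, 90C60, 65K05

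\section{Introduction}

This paper concerns the choice of proximal terms in splitting methods for
\begin{equation}\label{P}
 \bar\Phi:=\min_{x\in\mathcal X,\,y\in\mathcal Y}
 \bigl\{\Phi(x,y):=p(x)+f(x)+q(y)+g(y)\ \big|\ A^*x+B^*y=c\bigr\}.
\end{equation}
The spaces $\mathcal X,\mathcal Y,\cZ$ are finite dimensional and Euclidean,
$A^*$ and $B^*$ are linear maps into $\cZ$, and $c\in\cZ$. The functions
$p,q$ are closed, proper and convex, and $f,g$ are convex with Lipschitz
gradients. We assume that \eqref{P} has a solution $(\bar x,\bar y)$.

Fix a penalty parameter $\sigma>0$. From a point $(x,y,z)$, the majorized
ADMM of Li, Sun and Toh \cite{LST} computes
\begin{equation}\label{step}
\begin{aligned}
 x^+&=\argmin_{u}\ p(u)+\ip{\nabla f(x)+A[z+\sigma(A^*x+B^*y-c)]}{u}
        +\tfrac12\|u-x\|_P^2,\\
 y^+&=\argmin_{v}\ q(v)+\ip{\nabla g(y)+B[z+\sigma(A^*x^++B^*y-c)]}{v}
        +\tfrac12\|v-y\|_Q^2
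\end{aligned}
\end{equation}
and, with unit step-length, $z^+=z+\sigma(A^*x^++B^*y^+-c)$. Here
$P=\widehat\Sigma_f+S+\sigma AA^*$ and $Q=\widehat\Sigma_g+T+\sigma BB^*$,
where $\widehat\Sigma_f,\widehat\Sigma_g$ majorize the curvature of $f,g$ and
$S,T$ are the proximal operators. For a weight $\Lambda>0$ we measure
accuracy by
\begin{equation}\label{err}
 \err(x,y):=\Phi(x,y)-\bar\Phi+\Lambda\|A^*x+B^*y-c\|.
\end{equation}
If $S,T\succeq0$ and $z^0=0$, the usual telescoping argument shows that the
average of the iterates has error at most $\eps$ once their number reaches
\begin{equation}\label{N}
 N(P,Q):=\frac{\|\bar x-x^0\|_P^2+\|\bar y-y^0\|_Q^2+\Lambda^2/\sigma}{2\eps}.
\end{equation}
See \cite{HY,MS,LST} for estimates of this kind and \cite{ZLZ} for a recent
non-ergodic acceleration.

Thus $P$ and $Q$ should be small, while keeping \eqref{step} easy to solve.
This is the motive for the indefinite $S,T$ in \cite{LST}, where scalar,
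spectral and block diagonal constructions are proposed and the choice among
them is left to the application. But the usable operators generally have no
smallest member. The one that minimizes \eqref{N} depends on
$(\bar x,\bar y)$, and even the set of valid majorizations may be unknown.
Running a grid of candidates multiplies the work by a factor exponential in
the number of parameters.

Operators can be selected in advance from the data \cite{PC,GB}, and they can
be changed by summable amounts during the run \cite{HLHY}. A scalar step size
can also be adapted to local curvature \cite{JSYR}. More is known for smooth
unconstrained minimization. For strongly convex functions of $n$ variables,
Kunstner et al.\ \cite{KPSH} use cutting planes to come within a factor
$O(\sqrt n)$ of the best diagonal preconditioner, and Gao et al.\ \cite{GCYU}
approach the best preconditioner asymptotically by online learning. Both
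judge a preconditioner by the progress that it makes in a quantity
independent of the metric, such as the objective value. The ADMM instead
decreases the distance to the solution in the very metric that is being
tuned, so a change of metric can undo earlier progress.

Our first result, Theorem~\ref{thm:two}, overcomes this difficulty. Let
$(P^{-1},Q^{-1})$ range over a compact convex family of dimension $D$ with
$P\succeq\sigma AA^*$. Suppose that a fraction $\vartheta>0$ of the family
gives valid majorizations. With one step \eqref{step} per iteration, we reach
error $\eps$ as soon as the number of iterations exceeds
\[
 (1+\delta)\inf_{(P,Q)\ \mathrm{valid}}N(P,Q)
 +\frac C\delta\Bigl(D\log\frac4\delta+\log\frac1\vartheta\Bigr),
\]
where $C$ is an absolute constant and $\delta\in(0,1]$ is arbitrary. The
additive term does not depend on $\eps$, on the dimension of the variables or
on the distance to the solution. We know of no earlier guarantee of this type
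for the ADMM.

Our second result concerns separable problems with $m$ blocks, for which the
direct extension of the ADMM can diverge \cite{CHYY}. There are many
convergent substitutes, including back substitution \cite{HTY}, Jacobi and
hybrid schemes \cite{DLPY,Xu}, and matrix or graph based splittings
\cite{MT,BB,CLL}. Their bounds use different norms of the initial error. We
identify a norm $\gamma$ that determines the complexity of cyclic methods for
each Gram matrix of the initial error. A single method, which is not told
this matrix, needs at most $\max\{5\gamma\Lambda/\eps,O(m^2)\}$ sweeps
(Theorem~\ref{thm:multi}). A method that is told the matrix and uses the same
block order still needs $\gamma\Lambda/(2\eps)$ sweeps in the worst case over
all dimensions (Theorem~\ref{thm:lower}). Hence, once $\gamma\Lambda/\eps$
exceeds a constant multiple of $m^2$, one method is optimal within a factor
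of ten for all these classes at once. With fixed coefficients, the bound of
our underlying sweep can be worse by a factor $\sqrt{m-1}$.

The idea is that an ADMM step yields a half-space, and a half-space remains
valid when the metric changes. We project the starting point onto the
intersection of these half-spaces in every candidate metric. We then average
both the projections and the inverse metrics with exponential weights. The
main estimate, Lemma~\ref{lem:cut}, shows that one step from the average
makes almost full progress for the family as a whole.

Several ingredients are borrowed. Projecting a fixed point onto accumulated
cuts goes back to Haugazeau \cite{Hau}, and counting cuts with a margin to
Novikoff \cite{Nov}. The weights and the volume comparison follow universal
portfolios \cite{Cov,BK}. MetaGrad \cite{vEK} also serves many learners with
one query, and cutting planes on preconditioners appear in \cite{KPSH}. Our
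output rule is in the spirit of accuracy certificates \cite{NOR}. The lower
bound uses the alternating chains of \cite{AS,WS} and the random hiding
argument of \cite{WS}.

Section~\ref{sec:pre} collects background material, and
Section~\ref{sec:alg} describes the method. Section~\ref{sec:comp} proves its
iteration bound and discusses families of proximal terms.
Section~\ref{sec:multi} treats the multi-block problem.

\medskip
\noindent{\bf Notation.}
\begin{itemize}
\item For a self-adjoint $G$ we write $\|u\|_G^2=\ip u{Gu}$. For $a\in\R$ we
 write $a_+=\max\{a,0\}$.
\item For a real random variable, $\|\zeta\|_j=(\E|\zeta|^j)^{1/j}$.
\item $C,C',c_0,c_1,c_2$ are absolute constants. We make no attempt to keep
 them small.
\end{itemize}

\section{Preliminaries}\label{sec:pre}

If \eqref{P} has a multiplier $\bar z$ with $\|\bar z\|\le\Lambda/2$, then
$\Phi-\bar\Phi\ge-\frac\Lambda2\|A^*x+B^*y-c\|$. In that case
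$\err(x,y)\le\eps$ implies $|\Phi(x,y)-\bar\Phi|\le\eps$ and
$\|A^*x+B^*y-c\|\le2\eps/\Lambda$. Our upper bounds on $\err$ do not need a
multiplier.

For a differentiable convex $\varphi$ and an operator $G\succeq0$, consider
the inequality
\begin{equation}\label{test}
 \tfrac12\|\nabla\varphi(u')-\nabla\varphi(u)\|_G^2
 \le\varphi(u)-\varphi(u')-\ip{\nabla\varphi(u')}{u-u'} .
\end{equation}
It is an affine condition on $G$. If $G\succ0$, it implies
\begin{equation}\label{major}
 \varphi(u')\le\varphi(u)+\ip{\nabla\varphi(u)}{u'-u}
   +\tfrac12\|u'-u\|^2_{G^{-1}},
\end{equation}
because $\ip a{u'-u}-\frac12\|a\|_G^2\le\frac12\|u'-u\|_{G^{-1}}^2$ for
$a=\nabla\varphi(u')-\nabla\varphi(u)$. Conversely, if \eqref{major} holds for
all $u,u'$, then so does \eqref{test} \cite[Theorem~2.1.5]{Nes}.

We use three facts about log-concavity. Constants count as log-concave random
variables, so affine functions of a log-concave random vector are
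log-concave.
\begin{itemize}
\item[(L1)] Integrating a log-concave function over some of its variables
 gives a log-concave function \cite{Pre}.
\item[(L2)] There is $c_0\ge1$ such that $\|\zeta\|_4\le c_0\|\zeta\|_1$ for
 every real log-concave $\zeta$. This is the standard moment form of Borell's
 lemma \cite{Bor}; see also \cite{LV}.
\item[(L3)] Every real log-concave $\zeta$ satisfies
 $\Pr(\zeta\ge\E\zeta)\ge1/e$ \cite{LV}.
\end{itemize}

Suppose that finitely many points have been recorded, with objective values
$\Phi_i$ and constraint residuals $r_i$. Let
\begin{equation}\label{V}
 V:=\min\Bigl\{\sum_i\lambda_i\Phi_i+\Lambda\Bigl\|\sum_i\lambda_ir_i\Bigr\|
 \ :\ \lambda\ge0,\ \sum_i\lambda_i=1\Bigr\}-\bar\Phi,
\end{equation}
with $V=+\infty$ if there are no points. The \emph{best average} is the convex
combination of the points with minimizing weights $\lambda$. It can be
computed without knowing $\bar\Phi$.

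\begin{lemma}\label{lem:avg}
The best average has error at most $V$. If $V>\eps$, there is $z^\circ$ with
$\|z^\circ\|\le\Lambda$ and $\Phi_i-\bar\Phi+\ip{z^\circ}{r_i}>\eps$ for all
$i$.
\end{lemma}
\begin{proof}
The first claim follows from convexity. For the second, the minimax theorem
gives $V=\max_{\|z\|\le\Lambda}\min_i\{\Phi_i-\bar\Phi+\ip z{r_i}\}$.
\end{proof}

\section{A majorized ADMM with self-tuned proximal terms}\label{sec:alg}

We first describe the tuning rule in an arbitrary Euclidean space $\cW$ with
a starting point $w^0$. A \emph{family} is a compact convex set $\cC$ of
positive semidefinite operators on $\cW$ that contains a positive definite
one. Let $D$ be its affine dimension and $d\Gamma$ the uniform probability
measure on it, which is a point mass if $D=0$. Every relative interior point
of $\cC$ is positive definite, so $\Gamma\succ0$ almost everywhere.

Fix a \emph{margin} $\mu>0$ and $\delta\in(0,1]$, and put
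\begin{equation}\label{const}
 c_1=(4c_0)^3,\qquad c_2=81c_1^4+32c_0^2,\qquad
 h=\sqrt{\delta/(8c_2)},\qquad \eta=h^2/\mu^2 .
\end{equation}
A \emph{state} $(K,\cD)$ consists of a nonempty closed convex set
$K\subseteq\cW$ and a closed convex set $\cD\subseteq\cC$ of positive measure.
For $\Gamma\succ0$ let
\[
 \rho(\Gamma):=\min_{u\in K}\tfrac12\|u-w^0\|^2_{\Gamma^{-1}},
\]
and let $w(\Gamma)$ be the minimizer. Define
\[
 Z(K,\cD):=\int_{\cD}e^{-\eta\rho(\Gamma)}\,d\Gamma,\qquad
 \nu(d\Gamma):=Z(K,\cD)^{-1}e^{-\eta\rho(\Gamma)}\mathbf 1_{\cD}\,d\Gamma .
\]
The function $\|u\|^2_{\Gamma^{-1}}=\sup_\xi\{2\ip\xi u-\|\xi\|_\Gamma^2\}$ is
jointly convex in $(u,\Gamma)$. Hence $\rho$ is convex and $\nu$ is
log-concave. Since $\|w(\Gamma)-w^0\|^2\le2\|\Gamma\|\rho(\Gamma)$, all moments
of $w(\Gamma)$ under $\nu$ are finite.

\begin{definition}
The \emph{center} of the state is
$(\widehat w,\widehat\Gamma):=(\E_\nu w(\Gamma),\,\E_\nu\Gamma)$; note that
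$\widehat\Gamma\in\cD$ and $\widehat\Gamma\succ0$.
A \emph{point cut} replaces $K$ by a closed convex subset of
\[
 K\cap\{u:\ip\xi{u-\widehat w}\ge\mu\|\xi\|_{\widehat\Gamma}\}
 \qquad\text{for some }\xi\ne0 .
\]
An \emph{operator cut} replaces $\cD$ by $\cD\cap\{\Gamma:\ell(\Gamma)\le0\}$,
where $\ell$ is affine and $\ell(\widehat\Gamma)>0$.
\end{definition}

For problem \eqref{P} take $\cW=\mathcal X\times\mathcal Y\times\cZ$ and
$w^0=(x^0,y^0,0)$, and write
\[
 \varphi_1(x)=f(x)+\tfrac\sigma2\|A^*x\|^2,\qquad
 \varphi_2(y)=g(y)+\tfrac\sigma2\|B^*y\|^2 .
\]
Call $\Gamma=\Diag(\Gamma_1,\Gamma_2,\sigma I)$ \emph{valid} if \eqref{test}
holds for $(\varphi_1,\Gamma_1)$ and $(\varphi_2,\Gamma_2)$ at all pairs of
points. For $\Gamma\succ0$, this says exactly that $P=\Gamma_1^{-1}$ and
$Q=\Gamma_2^{-1}$ arise from some majorizations
$\widehat\Sigma_f,\widehat\Sigma_g$ and some $S,T\succeq0$. The valid members
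of $\cC$ form a closed convex set $\cC^*$.

\begin{assumption}\label{ass}
Every member of the family $\cC$ has the form
$\Diag(\Gamma_1,\Gamma_2,\sigma I)$ with $\sigma A^*\Gamma_1A\preceq I$. The set
$\cC^*$ has measure $\vartheta>0$.
\end{assumption}

The matrix inequality is convex in $\Gamma_1$ and involves only known data.
For $\Gamma_1\succ0$ it means $P\succeq\sigma AA^*$. The method uses neither
$\cC^*$ nor $\vartheta$.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Self-tuning majorized ADMM for problem \eqref{P}.}\\
Choose $\sigma,\Lambda,\eps>0$, $\delta\in(0,1]$, $(x^0,y^0)$ and $\cC$. Set
$\mu=\sqrt{2\eps}$ and $(K,\cD)=(\cW,\cC)$.
\begin{description}
\item[Step 1.] Compute the center $\widehat w=(x,y,z)$,
 $\widehat\Gamma=\Diag(P^{-1},Q^{-1},\sigma I)$. Compute $(x^+,y^+)$ by
 \eqref{step}.
\item[Step 2.] Check \eqref{test} for
 $(\varphi,G,u,u')=(\varphi_1,P^{-1},x,x^+)$ and $(\varphi_2,Q^{-1},y,y^+)$.
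 If one check fails, keep in $\cD$ only the members that satisfy that
 inequality at these points, and return to Step~1.
\item[Step 3.] Otherwise record $(x^+,y^+)$ and put $r=A^*x^++B^*y^+-c$,
 \[
  \xi=\bigl((P-\sigma AA^*)(x^+-x),\ Q(y^+-y),\ r\bigr).
 \]
 Replace $K$ by
 \begin{equation}\label{update}
  K\cap\bigl\{u:\ip\xi{u-\widehat w}\ge\eps
      +\tfrac12\|\xi\|^2_{\widehat\Gamma}\bigr\}.
 \end{equation}
 Stop if this set is empty; otherwise return to Step~1.
\end{description}
The output at any time is the best average of the recorded points.}}
\bigskip

An \emph{iteration} is one execution of Step~1, whether or not its point is
recorded. It solves each subproblem once and evaluates $f,g$ and their
gradients at two points. A failed check gives an operator cut. Since
$\eps+\frac12\|\xi\|^2_{\widehat\Gamma}\ge\mu\|\xi\|_{\widehat\Gamma}$, the
update \eqref{update} is a point cut when $\xi\neq0$. When $\xi=0$ the method
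stops.

The next inequality is a function value version of
\cite[Proposition~3.1(a)]{LST}. It needs majorization only along the step
just taken.

\begin{proposition}\label{prop:two}
Under Assumption~\ref{ass}, whenever Step~3 is reached, every
$w^\circ=(\bar x,\bar y,z^\circ)$ with $z^\circ\in\cZ$ satisfies
\begin{equation}\label{gap}
 \Phi(x^+,y^+)-\bar\Phi+\ip{z^\circ}r
 \le\ip\xi{w^\circ-\widehat w}-\tfrac12\|\xi\|^2_{\widehat\Gamma}.
\end{equation}
\end{proposition}
\begin{proof}
Let $P'=P-\sigma AA^*$, $\Delta x=x^+-x$, $\Delta y=y^+-y$ and
$s=A^*x^++B^*y-c$. The optimality conditions of \eqref{step} are
\[
 -\nabla f(x)-A(z+\sigma s)-P'\Delta x\in\partial p(x^+),\qquad
 -\nabla g(y)-B(z+\sigma s)-Q\Delta y\in\partial q(y^+).
\]
Both checks were passed, so \eqref{major} holds at both pairs of points.
Together with convexity and $B^*\Delta y=r-s$, this gives
\begin{align*}
 f(x^+)-f(\bar x)&\le\ip{\nabla f(x)}{x^+-\bar x}+\tfrac12\|\Delta x\|^2_{P'},\\
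 g(y^+)-g(\bar y)&\le\ip{\nabla g(y)}{y^+-\bar y}+\tfrac12\|\Delta y\|^2_Q
      -\tfrac\sigma2\|r-s\|^2 .
\end{align*}
Add the subgradient inequalities for $p$ and $q$, and use
$A^*\bar x+B^*\bar y=c$. We obtain
\begin{align*}
 \Phi(x^+,y^+)-\bar\Phi\le{}&-\ip zr-\tfrac\sigma2(\|r\|^2+\|s\|^2)
  +\ip{P'\Delta x}{\bar x-x}-\tfrac12\|\Delta x\|_{P'}^2\\
 &+\ip{Q\Delta y}{\bar y-y}-\tfrac12\|\Delta y\|_Q^2 .
\end{align*}
Since $0\preceq P'\preceq P$, we have $P'P^{-1}P'\preceq P'$. Dropping
$\|s\|^2$ and adding $\ip{z^\circ}r$ proves \eqref{gap}.
\end{proof}

\begin{remark}
For fixed valid $P,Q$, the last display telescopes along the ordinary ADMM.
It yields \eqref{N}, even with $P'$ in place of $P$. The difference,
$\sigma\|A^*(\bar x-x^0)\|^2/(2\eps)$, does not depend on $(P,Q)$, so both
versions have the same best operators. It is at most $N(P,Q)/2$ when
$A^*x^0+B^*y^0=c$.
\end{remark}

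\section{The analysis of iteration-complexity}\label{sec:comp}

\subsection{The effect of one cut}

A point cut is violated on average by the projections $w(\Gamma)$. This alone
does not make $Z$ decrease enough, since the whole violation might come from
a set of small measure. The map $\Gamma\mapsto w(\Gamma)$ is nonlinear, so
(L2) does not apply to it. The first lemma provides a substitute.

Fix a state and a vector $\xi$ with $\|\xi\|_{\widehat\Gamma}=1$. Define an
affine function and two random variables under $\nu$ by
\[
 a(u)=\sqrt\eta\,\bigl(\mu-\ip\xi{u-\widehat w}\bigr),\qquad
 \zeta=a(w(\Gamma)),\qquad b=\|\xi\|_\Gamma^2 .
\]
Then $\E\zeta=h$ and $\E b=1$. As $b$ is linear in $\Gamma$, (L2) gives
$\E b^2\le c_0^2$. The projection inequality and the Cauchy--Schwarz
inequality give, for $u\in K$,
\begin{equation}\label{pyth}
 \frac\eta2\|u-w^0\|^2_{\Gamma^{-1}}
 \ge\eta\rho(\Gamma)+\frac\eta2\|u-w(\Gamma)\|^2_{\Gamma^{-1}}
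 \ge\eta\rho(\Gamma)+\frac{(a(u)-\zeta)^2}{2b}.
\end{equation}

\begin{lemma}\label{lem:mom}
$\|\zeta\|_4\le c_1(1+\|\zeta\|_1)$.
\end{lemma}
\begin{proof}
For $s\in\R$ let
\[
 H(\Gamma,s)=\min_{u\in K}\Bigl\{\frac\eta2\|u-w^0\|^2_{\Gamma^{-1}}
      +\frac12(a(u)-s)^2\Bigr\}.
\]
The expression in braces is jointly convex in $(u,\Gamma,s)$, so $H$ is
jointly convex. By (L1),
\[
 \psi(s):=\frac1{\sqrt{2\pi}\,Z(K,\cD)}\int_{\cD}e^{-H(\Gamma,s)}\,d\Gamma
\]
is log-concave. Using \eqref{pyth} for the lower bound and $u=w(\Gamma)$ for
the upper bound, we get
\[
 \frac{(\zeta-s)^2}{2(1+b)}\le H(\Gamma,s)-\eta\rho(\Gamma)
 \le\frac{(\zeta-s)^2}2 .
\]
Let $\chi$ be a standard normal variable independent of $\Gamma$. Integration
in $s$ shows that $1\le\int\psi\le\E\sqrt{1+b}<\infty$ and that
\begin{gather*}
 \int s^4\psi(s)\,ds\ge\E(\zeta+\chi)^4\ge\E\zeta^4,\\
 \int|s|\psi(s)\,ds\le\E\bigl[\sqrt{1+b}\,|\zeta|+1+b\bigr]
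   \le\sqrt2\,\|\zeta\|_2+2 .
\end{gather*}
Apply (L2) to the density $\psi/\int\psi$. Since $\int\psi\ge1$, we obtain
$\int s^4\psi\le c_0^4(\int|s|\psi)^4$, and therefore
$\|\zeta\|_4\le2c_0(1+\|\zeta\|_2)$.

If $\|\zeta\|_2\le1$, then $\|\zeta\|_4\le4c_0\le c_1$. Otherwise H\"older's
inequality gives
$\|\zeta\|_4\le4c_0\|\zeta\|_2\le4c_0\|\zeta\|_1^{1/3}\|\zeta\|_4^{2/3}$, so
$\|\zeta\|_4\le c_1\|\zeta\|_1$.
\end{proof}

\begin{lemma}\label{lem:cut}
A cut of either kind multiplies $Z$ by at most
$\exp\bigl(-(1-\frac\delta4)\frac{h^2}2\bigr)$.
\end{lemma}
\begin{proof}
By (L3), an operator cut removes at least a fraction $1/e$ of $\nu$. This
suffices because $h^2/2\le1/e$.

For a point cut, normalize $\xi$ as above and let $Z'$ be the new value of
$Z$. The remaining points satisfy $a(u)\le0$, so \eqref{pyth} gives
\begin{equation}\label{ratio}
 Z'/Z\le\E\exp\bigl(-\zeta_+^2/(2b)\bigr).
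\end{equation}
For all $v,\kappa\ge0$ we have
\begin{equation}\label{elem}
 1-e^{-v^2/2}\ge\min\{\kappa v,\tfrac12\}-\tfrac12\kappa^2-32\kappa^4 .
\end{equation}
Indeed, if $v\le4\kappa$, the left side is at least
$v^2/2-v^4/8\ge\kappa v-\kappa^2/2-32\kappa^4$. If $v>4\kappa$, it is at least
$\min\{v^2/4,1/2\}\ge\min\{\kappa v,1/2\}$. Taking $v=\zeta_+/\sqrt b$ and
$\kappa=h\sqrt b$ in \eqref{elem}, we get from \eqref{ratio}
\[
 1-Z'/Z\ge\E\min\{h\zeta_+,\tfrac12\}-\tfrac12h^2-32c_0^2h^4 .
\]

Put $h'=h^2/\E\zeta_+$. Since $\E\zeta=h>0$, we have $h'\le h$ and
$\|\zeta\|_1\le2\E\zeta_+$. Lemma~\ref{lem:mom} and $h\le1$ then give
$h'\|\zeta\|_4\le c_1(h+2h^2)\le3c_1h$. Also $\min\{v,\frac12\}\ge v-v^4$ for
$v\ge0$. Hence
\[
 \E\min\{h\zeta_+,\tfrac12\}\ge\E\min\{h'\zeta_+,\tfrac12\}
 \ge h^2-81c_1^4h^4 .
\]
By \eqref{const},
$1-Z'/Z\ge\frac12h^2-c_2h^4=(1-\frac\delta4)\frac{h^2}2$. The inequality
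$1-v\le e^{-v}$ completes the proof.
\end{proof}

\subsection{The number of iterations}

\begin{theorem}\label{thm:game}
Let $\cC$ be a family of dimension $D$. Starting from $(\cW,\cC)$, make $k$
cuts of either kind, each at the current center. Suppose that the final $K$
contains a point $w^\circ$ and that the final $\cD$ contains a convex set
$\cC^\circ$ of measure $\vartheta>0$. Then
\[
 k\le(1+\delta)\inf_{\Gamma\in\cC^\circ,\ \Gamma\succ0}
    \frac{\|w^\circ-w^0\|^2_{\Gamma^{-1}}}{\mu^2}
   +\frac C\delta\Bigl(D\log\frac4\delta+\log\frac1\vartheta\Bigr),
 \qquad C=22c_2 .
\]
\end{theorem}
\begin{proof}
Put $\alpha=\delta/4$. Initially $Z=1$, so Lemma~\ref{lem:cut} shows that the
final value satisfies $\log(1/Z)\ge k(1-\alpha)h^2/2$.

Fix a positive definite $\Gamma^\circ\in\cC^\circ$ and put
$n=\|w^\circ-w^0\|^2_{(\Gamma^\circ)^{-1}}/\mu^2$. The set
$(1-\alpha)\Gamma^\circ+\alpha\cC^\circ$ lies in $\cC^\circ$ and has measure
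$\alpha^D\vartheta$. Its members satisfy
$\Gamma\succeq(1-\alpha)\Gamma^\circ$, and hence
$\eta\rho(\Gamma)\le h^2n/(2(1-\alpha))$. Integrating over this set gives
\begin{equation}\label{Zlow}
 \log\frac1Z\le\frac{h^2n}{2(1-\alpha)}+D\log\frac1\alpha+\log\frac1\vartheta .
\end{equation}
Combine the two estimates, and use $(1-\alpha)^{-2}\le1+\delta$ and
$2/((1-\alpha)h^2)\le22c_2/\delta$.
\end{proof}

\begin{theorem}\label{thm:two}
Suppose that Assumption~\ref{ass} holds, and let $(\bar x,\bar y)$ be any
solution of \eqref{P}. Let $N^*$ be the infimum of
$N(\Gamma_1^{-1},\Gamma_2^{-1})$, defined in \eqref{N}, over the positive
definite members of $\cC^*$. The output of the self-tuning majorized ADMM has
error at most $\eps$ if the method has stopped, or if it has made
\[
 k>(1+\delta)N^*+\frac C\delta\Bigl(D\log\frac4\delta+\log\frac1\vartheta\Bigr)
\]
iterations.
\end{theorem}
\begin{proof}
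Suppose that $V>\eps$ after $k$ iterations, with $V$ as in \eqref{V}. Take
$z^\circ$ from Lemma~\ref{lem:avg}. By Proposition~\ref{prop:two}, the point
$w^\circ=(\bar x,\bar y,z^\circ)$ survives every update \eqref{update}. In
particular, the method has not stopped. No operator cut removes a valid
member, so Theorem~\ref{thm:game} applies with $\cC^\circ=\cC^*$. Finally,
$\|z^\circ\|\le\Lambda$ gives
$\|w^\circ-w^0\|^2_{\Gamma^{-1}}/\mu^2\le N(\Gamma_1^{-1},\Gamma_2^{-1})$.
Thus $k$ is at most the stated bound. In both cases of the theorem we
therefore have $V\le\eps$, and Lemma~\ref{lem:avg} applies.
\end{proof}

\begin{remark}
The operators of a recorded step need not be valid, because they are checked
at one pair of points only. Their proximal terms may thus be indefinite
relative to every global majorization. The proof also allows $\cC^*$ to be
replaced by the larger set $\cD$ that survives the run. The checks play the
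part of the monitored restarts in \cite[Section~6]{LST}, and their cost is
included in the bound.
\end{remark}

A term linear in $D$ is necessary in Theorem~\ref{thm:game}, whatever rule
replaces the center. The following statement concerns arbitrary cuts; we do
not claim that an ADMM produces these particular ones.

\begin{proposition}
For arbitrarily large $D$ there is a family of dimension $D$ with the
following property. Against any rule for choosing
$(\widehat w,\widehat\Gamma)\in\cW\times\cC$, one can make $k$ point cuts of
margin $1$ and retain a point $w^\circ$ such that
$k\ge2\inf_{\Gamma\in\cC,\,\Gamma\succ0}\|w^\circ\|^2_{\Gamma^{-1}}+D/4$.
\end{proposition}
\begin{proof}
Let $\cW=\R^{4n\times n}$. Let $\cC$ consist of the positive semidefinite
$4n\times4n$ matrices with unit diagonal, acting from the left. Then
$D=2n(4n-1)\le8n^2$. In each round choose a new entry $(i,j)$, and set
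$w^\circ_{ij}=-1$ if $\widehat w_{ij}\ge0$ and $w^\circ_{ij}=1$ otherwise. Let
$\xi$ have this one nonzero entry $w^\circ_{ij}$. Then
$\ip\xi{w^\circ-\widehat w}\ge1=\|\xi\|_{\widehat\Gamma}$. This lasts for
$k=4n^2$ rounds. For $0<\alpha<1$, the matrix
$\Gamma=(1-\alpha)w^\circ(w^\circ)^T/n+\alpha I$ lies in $\cC$ and gives
$\|w^\circ\|^2_{\Gamma^{-1}}\le n^2/(1-\alpha)$. So the infimum is at most
$n^2$.
\end{proof}

\subsection{Choices of families and the cost of the center}

We describe the $x$-block; the $y$-block is analogous. In both examples the
parameters range over a box $[0,\bar\alpha]^l$ intersected with the set
$\{\sigma A^*\Gamma_1A\preceq I\}$.

\smallskip
{\bf Example 4.1.} Let $p(x)=\sum_{i\le l}p_i(x_i)$ and
$\Gamma_1=\Diag(\alpha_1I,\dots,\alpha_lI)$. The subproblem consists of $l$
proximal mappings. The method competes with the best valid block step sizes
for the actual solution, however large the blocks are.

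\smallskip
{\bf Example 4.2.} Let $p\equiv0$ and $\Gamma_1=\sum_{i\le l}\alpha_iG_i$,
where the given preconditioners $G_i\succeq0$ have a positive definite sum.
The subproblem is one multiplication by $\Gamma_1$. Projectors onto a few
eigenvectors and onto their orthogonal complement give operators of the
spectral form in \cite[Section~4.2]{LST}.

\smallskip
In both examples the set of pairs $(\Gamma_1,\Gamma_2)$ contains $(0,0)$. Let
$L$ be a Lipschitz constant of $\nabla\varphi_1$ and $\nabla\varphi_2$, and let
$\kappa\ge1$ bound $L\|\Gamma_1\|$ and $L\|\Gamma_2\|$ on the family. Dividing
any pair by $\kappa$ makes it valid, so $\vartheta\ge\kappa^{-D}$. The additive
term is then at most $C\delta^{-1}D\log(4\kappa/\delta)$. If majorizations are
known, one may use only valid members, and then $\vartheta=1$.

After $k$ cuts, evaluating $\rho(\Gamma)$ and $w(\Gamma)$ is a quadratic
program with at most $k$ constraints. It involves none of $p,q,f,g$. The
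center itself can be replaced by a sample mean.

\begin{proposition}
Let $D\ge1$ and $0<\beta\le1/4$. Let $(\widetilde w,\widetilde\Gamma)$ be the
mean of $(w(\Gamma),\Gamma)$ over
$M\ge C'\beta^{-3}\delta^{-1}D(1+\log(1/Z))$ independent samples from $\nu$.
With probability at least $1-\beta$, every point cut of margin $\mu$ at
$(\widetilde w,\widetilde\Gamma)$ is a point cut of margin $(1-2\beta)\mu$ at
the center, and every operator cut at $\widetilde\Gamma$ removes at least a
fraction $1/e-\beta$ of $\nu$.
\end{proposition}
\begin{proof}
Let $|\cdot|$ be the norm defined by the inverse covariance of $\nu$. Then
$\E|\Gamma-\widehat\Gamma|^2=D$ and
$\E|\widetilde\Gamma-\widehat\Gamma|^2=D/M$. By (L2), the standard deviation of
$\|\xi\|_\Gamma^2$ is at most $c_0\|\xi\|^2_{\widehat\Gamma}$. Hence
$\pm\Delta\preceq c_0|\Delta|\widehat\Gamma$ for every direction $\Delta$ of
$\cC$, and so
\[
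 \|w(\Gamma)-w^0\|^2_{\widehat\Gamma^{-1}}
 \le2(1+c_0|\Gamma-\widehat\Gamma|)\rho(\Gamma).
\]
Since $\nu(\eta\rho>s)\le e^{-s}/Z$, we have $\|\eta\rho\|_2\le2+\log(1/Z)$.
Therefore
\[
 \E\|\widetilde w-\widehat w\|^2_{\widehat\Gamma^{-1}}
 \le\frac{2(1+c_0\sqrt D)(2+\log(1/Z))\,\mu^2}{h^2M}.
\]
For a large enough $C'$, Markov's inequality gives, with probability at least
$1-\beta$, both $c_0|\widetilde\Gamma-\widehat\Gamma|\le\beta$ and
$\|\widetilde w-\widehat w\|_{\widehat\Gamma^{-1}}\le\beta\mu$. Then
$\widetilde\Gamma\succeq(1-\beta)\widehat\Gamma$, which proves the claim on
point cuts. For an operator cut, $\ell(\widetilde\Gamma)$ is within $\beta$
standard deviations of $\E\ell(\Gamma)$. A log-concave density on $\R$ with
variance one is bounded by $1$ \cite{LV}. So (L3) gives
$\nu(\ell>0)\ge1/e-\beta$.
\end{proof}

As long as $V>\eps$, inequality \eqref{Zlow} bounds $\log(1/Z)$. The sample
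size is therefore polynomial in $1/\beta$, $1/\delta$ and the iteration
bound. See \cite{LV} for log-concave sampling. We do not analyze its
arithmetic cost, and our theorems are stated for exact centers.

\section{Multi-block problems}\label{sec:multi}

Let $m\ge2$, let $p_1,\dots,p_m$ be closed, proper and convex, and consider
\begin{equation}\label{PM}
 \bar\Phi:=\min\Bigl\{\Phi(x):=\sum_{i=1}^mp_i(x_i)\ \Big|\
   \sum_{i=1}^mA_i^*x_i=c\Bigr\}.
\end{equation}
The error is defined as in \eqref{err}.

\begin{assumption}\label{assm}
Problem \eqref{PM} has a solution $\bar x$. Each function
$p_i+\tau\|A_i^*\cdot-a\|^2$ with $\tau>0$ and $a\in\cZ$ has a minimizer.
\end{assumption}

Write $\bar t_j=\sum_{i>j}A_i^*\bar x_i$. The method starts from arbitrary
guesses $t^0_1,\dots,t^0_{m-1}\in\cZ$ of these partial sums. Put
$e_j=\bar t_j-t_j^0$ and
\begin{equation}\label{gamma}
 \gamma^2:=\min\{\tr Y:\ Y\succeq e_je_j^*,\ \ j=1,\dots,m-1\}.
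\end{equation}
The constraints say that the ellipsoid $Y^{1/2}\{u:\|u\|\le1\}$ contains every
$e_j$. Compressing $Y$ to the span of the $e_j$ shows that $\gamma$ depends
only on their Gram matrix. The same semidefinite program occurs in quantum
hypothesis testing \cite{YKL}.

\subsection{A family of sweeps}

Let $\mathcal R$ be the set of positive semidefinite $(m-1)\times(m-1)$
matrices with unit diagonal. On $\cW=\cZ^{m-1}\times\cZ$ take $w^0=(t^0,0)$
and the family
\begin{equation}\label{fam}
 \cC=\{\Diag(\sigma^{-1}R\otimes I,\ \sigma I):R\in\mathcal R\},\qquad
 D=(m-1)(m-2)/2 .
\end{equation}
For $R\succ0$ in $\mathcal R$, define a positive definite symmetric
$m\times m$ matrix $W$ by
\[
 a^TWa=\sum_{i,j<m}R_{ij}(a_{i+1}-a_i)(a_{j+1}-a_j)+(a_1+a_m)^2 .
\]
The \emph{sweep} from $w=(t,z)$ sets $t_0=c$ and $t_m=0$, and computes for
$j=1,\dots,m$ in this order
\begin{equation}\label{sweep}
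\begin{aligned}
 a_j&=t_{j-1}-t_j+\sum_{i<j}W_{ji}s_i,\\
 x_j&\in\argmin_u\ p_j(u)+\ip z{A_j^*u}+\frac\sigma{W_{jj}}\|A_j^*u-a_j\|^2,\\
 s_j&=2(A_j^*x_j-a_j)/W_{jj}.
\end{aligned}
\end{equation}
It solves one ordinary ADMM subproblem per block. Triangular schemes with
matrix coefficients are familiar from \cite{Xu,BB,CLL}. What we need from
this one is that its inverse metrics form the convex set \eqref{fam}.

\begin{proposition}\label{prop:multi}
Let $r=\sum_jA_j^*x_j-c$ and $\xi=\bigl((\sigma(s_{j+1}-s_j))_{j<m},\,r\bigr)$,
and let $\Gamma\in\cC$ correspond to $R$. Then every
$w^\circ=(\bar t,z^\circ)$ satisfies
\[
 \Phi(x)-\bar\Phi+\ip{z^\circ}r\le\ip\xi{w^\circ-w}-\tfrac12\|\xi\|_\Gamma^2 .
\]
\end{proposition}
\begin{proof}
Let $L$ be the lower triangular matrix with $L+L^T=W$. By \eqref{sweep},
\[
 d_j:=A_j^*x_j-(t_{j-1}-t_j)=\sum_iL_{ji}s_i,\qquad \sum_jd_j=r .
\]
Let $\mathbf 1_l$ be the indicator vector of $\{l+1,\dots,m\}$. As $L$ is lower
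triangular, the sum of all entries in its last $m-l$ columns is
$\mathbf 1_l^TL\mathbf 1_l=\frac12\mathbf 1_l^TW\mathbf 1_l$. This equals $2$
for $l=0$, and $\frac12(R_{ll}+1)=1$ for $1\le l<m$. So the first and last
columns of $L$ sum to $1$, and the others sum to $0$. Hence $r=s_1+s_m$, and
\[
 2\sigma\sum_j\ip{s_j}{d_j}=\sigma\sum_{i,j}W_{ij}\ip{s_i}{s_j}
 =\|\xi\|_\Gamma^2 .
\]
Put $v_j=A_j^*\bar x_j-(t_{j-1}-t_j)$, so that $\sum_jv_j=0$. Since
$-A_j(z+\sigma s_j)\in\partial p_j(x_j)$, summation by parts gives
\[
 \Phi(x)-\bar\Phi\le\sum_j\ip{z+\sigma s_j}{v_j-d_j}
 =-\ip zr+\sigma\sum_{j<m}\ip{s_{j+1}-s_j}{\bar t_j-t_j}
  -\tfrac12\|\xi\|_\Gamma^2 .
\]
Adding $\ip{z^\circ}r$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:gamma}
\begin{itemize}
\item[$(a)$] $\gamma^2=\inf\{\|e\|^2_{R^{-1}\otimes I}:R\in\mathcal R,\ R\succ0\}$.
\item[$(b)$] For some $n\ge m-1$ there are $e'_1,\dots,e'_{m-1}\in\R^n$, with
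 the same Gram matrix as the $e_j$, such that
 $\sum_{j<m}(e'_{j,j})^2=\gamma^2$. Here $e'_{j,a}$ is the $a$th coordinate
 of $e'_j$.
\end{itemize}
\end{lemma}
\begin{proof}
$(a)$ Let $F$ be the matrix with rows $e_j^*$, so that
$\|e\|^2_{R^{-1}\otimes I}=\tr F^TR^{-1}F$. Since $R_{jj}=1$, we have
$a^TR^{-1}a\ge a_j^2$ for all $a$. Hence $Y=F^TR^{-1}F$ is feasible in
\eqref{gamma}. Conversely, let $Y\succ e_je_j^*$ for all $j$. The diagonal
entries of $FY^{-1}F^T$ are then less than $1$. Raising them to $1$ gives
$R\in\mathcal R$ with $R\succ FY^{-1}F^T$. By Schur complements,
$F^TR^{-1}F\prec Y$. Such $Y$ approximate a minimizer of \eqref{gamma}.

$(b)$ Problem \eqref{gamma} is strictly feasible. By semidefinite duality
there are $E_j\succeq0$ with $\sum_jE_j=I$ and
$\sum_j\|E_j^{1/2}e_j\|^2=\gamma^2$. The map $u\mapsto(E_j^{1/2}u)_{j<m}$ is an
isometry from $\cZ$ into $\cZ^{m-1}$. Choose an orthonormal basis of
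$\cZ^{m-1}$ whose $j$th vector, for $j<m$, lies in the $j$th copy of $\cZ$ and
spans a line containing $E_j^{1/2}e_j$. Let $e'_j$ be the image of $e_j$ in
this basis.
\end{proof}

\subsection{The upper bound}

The \emph{self-tuning multi-block ADMM} with penalty $\sigma$ uses the family
\eqref{fam} and $\mu=\sqrt{2\eps}$. Each iteration performs the sweep
\eqref{sweep} at the center, records $x$, and applies \eqref{update} with the
vector $\xi$ of Proposition~\ref{prop:multi}. There are no operator cuts.

To remove the choice of $\sigma$, let $n_0$ be the least positive multiple of
$4$ that exceeds $64CD\log32$. In stage $l=0,1,\dots$ put
\[
 n_l=2^ln_0,\qquad \sigma_l=\Lambda^2/(n_l\eps),\qquad \delta=1/8,
\]
and run the method afresh for $5n_l/4$ sweeps, or until it stops. The
\emph{staged method} outputs the best average of all points recorded so far.

\begin{theorem}\label{thm:multi}
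Suppose that Assumption~\ref{assm} holds, and define $\gamma$ by \eqref{gamma}
for any solution $\bar x$.
\begin{itemize}
\item[$(a)$] With a fixed $\sigma$, the output has error at most $\eps$ if the
 method has stopped, or if the number of sweeps exceeds
 \[
  (1+\delta)\frac{\sigma\gamma^2+\Lambda^2/\sigma}{2\eps}
  +\frac{CD}\delta\log\frac4\delta .
 \]
\item[$(b)$] The staged method, whose only parameters are $t^0$, $\Lambda$ and
 $\eps$, reaches error at most $\eps$ within
 $\max\{5\gamma\Lambda/\eps,\ \frac52n_0\}$ sweeps. Here $n_0=O(m^2)$.
\end{itemize}
\end{theorem}
\begin{proof}
$(a)$ Suppose that $V>\eps$. By Lemma~\ref{lem:avg} and
Proposition~\ref{prop:multi}, some $w^\circ=(\bar t,z^\circ)$ with
$\|z^\circ\|\le\Lambda$ survives all cuts. Lemma~\ref{lem:gamma}$(a)$ gives
$\inf_\Gamma\|w^\circ-w^0\|^2_{\Gamma^{-1}}\le\sigma\gamma^2+\Lambda^2/\sigma$.
Now apply Theorem~\ref{thm:game} with $\vartheta=1$.

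$(b)$ Let $n=\gamma\Lambda/\eps$, and let $l$ be the first index with
$n_l\ge n$. Then
\[
 \frac{\sigma_l\gamma^2+\Lambda^2/\sigma_l}{2\eps}
 =\frac12\Bigl(\frac{n^2}{n_l}+n_l\Bigr)\le n_l .
\]
So the bound in $(a)$ is at most $\frac98n_l+8CD\log32<\frac54n_l$, and
$V\le\eps$ at the end of stage $l$. Including further points cannot increase
$V$. The stages up to $l$ use fewer than $\frac52n_l$ sweeps, and
$n_l\le\max\{2n,n_0\}$.
\end{proof}

\begin{remark}
Let $k_0$ be the dimension of the span of the $e_j$, and put $e_0=e_m=0$. Then
\[
 \max_j\|e_j\|\le\gamma\le\min\Bigl\{\sqrt{k_0}\max_j\|e_j\|,\
  \Bigl(\sum_j\|e_j\|^2\Bigr)^{1/2},\
  \frac12\sum_{i=1}^m\|e_{i-1}-e_i\|\Bigr\}.
\]
For the three upper bounds, take $Y$ to be a multiple of the projector onto
the span, $\sum_je_je_j^*$, and
$\frac14(\sum_i\|v_i\|)\sum_{v_i\ne0}v_iv_i^*/\|v_i\|$ with $v_i=e_{i-1}-e_i$.
The last choice is feasible by the Cauchy--Schwarz inequality, because
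$2e_j=\sum_{i>j}v_i-\sum_{i\le j}v_i$.

With $R$ fixed and the update $w^+=w+\Gamma\xi$,
Proposition~\ref{prop:multi} telescopes to a bound with
$\|e\|_{R^{-1}\otimes I}$ in place of $\gamma$. No fixed $R$ makes these
comparable uniformly in $m$. Indeed, let $e_j=\pm u$ for a unit vector $u$ and
independent random signs. Then $\gamma=1$, whereas
$\E\|e\|^2_{R^{-1}\otimes I}=\tr R^{-1}\ge m-1$.
\end{remark}

\subsection{The lower bound}

Take $A_i=I$ on $\R^d$, $c=0$ and $t^0=0$. A \emph{cyclic method with $k$
sweeps} calls the blocks in the order $1,\dots,m$, repeated $k$ times. In a
call to block $i$ it supplies any strongly convex quadratic function. It
receives the minimizer of the sum of this function and $p_i$, together with
the value of $p_i$ there. The queries and the output may be arbitrary
measurable functions of the earlier answers and a random seed. This model
includes \eqref{sweep} and allows all proximal terms with positive definite
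subproblem Hessians.

\begin{theorem}\label{thm:lower}
Fix a positive semidefinite $(m-1)\times(m-1)$ matrix $\Xi$, and let $\gamma$
be given by \eqref{gamma} for vectors with Gram matrix $\Xi$. For every
$k\ge1$ and $\theta\in(0,1)$ there is a dimension $d$ with the following
property. For every cyclic method with $k$ sweeps there is a problem
\eqref{PM}, with multiplier $0$ and a solution whose partial sums have Gram
matrix $\Xi$, on which the output satisfies
\[
 \E\,\err\ge\theta\,\frac{\gamma\Lambda}{2k}.
\]
Consequently, a guarantee $\E\,\err\le\eps$ on these problems in all
dimensions requires $k\ge\gamma\Lambda/(2\eps)$.
\end{theorem}
\begin{proof}
\emph{The problem.} Take $e'_j\in\R^n$ from Lemma~\ref{lem:gamma}$(b)$. Put
$e'_0=e'_m=0$ and $v_i=e'_{i-1}-e'_i$. Let $N=2k$, and let $\omega_{a,l}$, for
$1\le a\le n$ and $1\le l\le N$, be a uniformly random orthonormal system in
$\R^d$. Write $u[a,l]=\ip u{\omega_{a,l}}$ and set
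\[
 \bar x_i=N^{-1/2}\sum_{a,l}v_{i,a}\,\omega_{a,l}.
\]
Then $\sum_i\bar x_i=0$, and the partial sums of $\bar x$ have Gram matrix
$\Xi$.

Fix $\varrho>\max_i\|v_i\|$ and $\beta>0$. Let $p_i$ be the indicator function
of the set of $u$ that satisfy $\|u\|\le\varrho$ and the following
\emph{links}, for $1\le a<m$ and $1\le l<N$:
\begin{align*}
 |u[a,l]-u[a,l+1]|&\le\beta&&\text{if $i\le a$ and $l$ is odd,}\\
 |u[a,l]-u[a,l+1]|&\le\beta&&\text{if $i>a$ and $l$ is even,}\\
 |u[a,1]-N^{-1/2}v_{i,a}|&\le\beta&&\text{if $i>a$.}
\end{align*}
Since $p_i(\bar x_i)=0$, the point $\bar x$ is a solution with multiplier $0$.
The error is nonnegative everywhere, so we may assume that $\gamma>0$.

\emph{What the method can learn.} For the call to block $i$ in sweep $j$,
call $\omega_{a,l}$ \emph{visible} if $l\le2j-2$, or if $l=2j-1$ and $a<i$. The
visible set grows along the sequence of calls and never contains any
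$\omega_{a,N}$. At this call, each link of block $i$ involves either only
visible vectors or only invisible ones. Links of the third type involve only
visible vectors.

Consider a simulated run in which each call is answered after deleting the
links with invisible vectors. By induction, each answer depends only on the
seed and the vectors then visible, and it has norm at most $\varrho$. The
output depends only on the seed and the vectors visible at the last call.
Conditionally on the seed and the visible vectors, an invisible $\omega$ is
uniform on the unit sphere of a subspace of dimension at least $d-nN$. Hence,
for any $u$ determined by this information,
\[
 \Pr\bigl(\|u\|\le\varrho,\ |\ip u\omega|>\beta/2\bigr)
 \le\frac{4\varrho^2}{\beta^2(d-nN)} .
\]
Apply this to all answers and output blocks, and take a union bound. With
probability tending to $1$ as $d\to\infty$, uniformly over methods, two things
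hold. First, every simulated answer satisfies the deleted links. It is then
the unique true minimizer, so the simulated and true runs coincide. Second,
every output block $x_i$ with $\|x_i\|\le\varrho$ satisfies
$|x_i[a,N]|\le\beta$ for all $a$.

\emph{The residual.} Work on this event. If some $p_i(x_i)=+\infty$, the error
is infinite. Otherwise all links hold. For $a<m$, the alternating sum
$\sum_{l=1}^N(-1)^{l+1}x_i[a,l]$ is then within $(k+1)\beta$ of $0$ if
$i\le a$, and within $(k+1)\beta$ of $N^{-1/2}v_{i,a}$ if $i>a$. Let
$r=\sum_ix_i$. Since $\sum_{i>a}v_{i,a}=e'_{a,a}$, we get
\[
 \Bigl|\Bigl\langle r,\ N^{-1/2}\sum_l(-1)^{l+1}\omega_{a,l}\Bigr\rangle
   -\frac{e'_{a,a}}N\Bigr|\le m(k+1)\beta .
\]
The vectors paired with $r$ are orthonormal for $a=1,\dots,m-1$. Bessel's
inequality gives $\|r\|\ge\gamma/(2k)-m^{3/2}(k+1)\beta$.

Choose $\beta$ small and then $d$ large. The error, averaged over the seed and
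the system $\omega$, is at least $\theta\gamma\Lambda/(2k)$. Making these
choices for a slightly larger $\theta$ shows that some fixed system gives the
stated bound.
\end{proof}

Theorems~\ref{thm:multi} and~\ref{thm:lower} agree within a factor of ten
whenever $\gamma\Lambda/\eps\ge n_0/2$. We do not know whether the threshold
of order $m^2$ can be lowered, or whether the center can be replaced by a rule
that costs no more than an ADMM step. We also make no optimality claim for the
smooth terms in Theorem~\ref{thm:two}, which are not accelerated.

\end{document}
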